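# SDEs for Minimax Optimization via Gronwall's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) are a standard model of stochastic optimizers. For minimax problems, Monzio Compagnoni et al. (2024) showed that Stochastic Gradient Descent-Ascent, Stochastic Extragradient and Stochastic Hamiltonian Gradient Descent follow explicit SDEs, up to a weak error of the order of the stepsize. Their proof matches one-step moments and then invokes a theorem of Mil'shtein. We give a short, self-contained proof. The optimizer and its SDE solve the same ordinary differential equation (ODE) up to small residuals, and one Gronwall lemma turns these residuals into weak errors. The argument uses no backward Kolmogorov equation, no derivative with respect to the initial point, no Itô–Taylor expansion and no smoothness of the diffusion coefficient. It also needs weaker hypotheses.

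## 1 INTRODUCTION

Many learning problems with two competing players take the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y),\qquad f=\frac1N\sum_{i=1}^N f_i .$$

Write $z=(x,y)$. For a random mini-batch $\gamma$ of fixed size, let $f_\gamma$ be the average of the sampled $f_i$, so that $\mathbb E f_\gamma=f$. For a pair of mini-batches $\boldsymbol\gamma=(\gamma^1,\gamma^2)$, put

$$F_\gamma=(\nabla_xf_\gamma,-\nabla_yf_\gamma),\qquad F=\mathbb EF_\gamma,\qquad \mathcal H_{\boldsymbol\gamma}=\tfrac12F_{\gamma^1}^\top F_{\gamma^2}.$$

Stochastic Gradient Descent-Ascent (SGDA), Stochastic Extragradient (SEG) and Stochastic Hamiltonian Gradient Descent (SHGD) are, in this order,

$$z_{k+1}=z_k-\eta F_{\gamma_k^1}(z_k),\tag{1}$$

$$z_{k+1}=z_k-\eta F_{\gamma^1_k}\big(z_k-\rho F_{\gamma^2_k}(z_k)\big),\tag{2}$$

$$z_{k+1}=z_k-\eta\nabla\mathcal H_{\boldsymbol\gamma_k}(z_k).\tag{3}$$

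Here $\eta\in(0,1)$, and the extrapolation parameter $\rho$ may have either sign. The pairs $\boldsymbol\gamma_k$ are i.i.d. Within a pair, the two batches may be equal, independent, or coupled in any other way.

The main result of Monzio Compagnoni et al. (2024), cited below as [MC], assigns to each method an SDE whose solution satisfies $|\mathbb Eg(z_k)-\mathbb Eg(Z_{k\eta})|\le C\eta$ on bounded time intervals. It appears there as Theorems 3.3, 3.4 and 3.6, with formal versions in Appendix C. The passage from one step to $T/\eta$ steps is imported from Mil'shtein (1986).

We prove this result directly. Let $b$ be the drift of the SDE, and let $u$ solve $\dot u=b(u)$. If $g$ grows at most like $|z|^p$, Taylor's formula bounds $|\mathbb Eg(X)-g(u_t)|$ by a multiple of $m(X-u_t)$, where

$$m(Y):=|\mathbb EY|+\mathbb E|Y|^2+\mathbb E|Y|^p. \tag{4}$$

The same bound with $b$ in place of $g$ yields a Gronwall inequality for $m$. It then suffices to observe that the optimizer and the SDE both solve the ODE up to a residual with $m=\mathcal O(\eta)$.

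**Contributions.**

- We derive all the approximation theorems of [MC], including both regimes of $\rho$ and the stepsize schedulers, from one elementary estimate (Lemma B.3). Appendices A and B contain the whole proof.
- We need four derivatives of $f_i$ instead of seven, and two derivatives of $g$ instead of six. Apart from Lipschitz continuity of $\nabla f_i$, we impose no growth condition on derivatives.
- The proof applies to every weak solution of the SDE. It needs neither a globally Lipschitz drift nor a regular square root of the covariance. Both can fail under the hypotheses of [MC] (Section 3.4).

## 2 RELATED WORKS

**ODE Approximations.** Writing a process as an ODE plus a martingale and applying Gronwall's inequality is classical (Kurtz, 1970; Kushner and Yin, 2003). So is expanding a small-noise diffusion around its ODE (Freidlin and Wentzell, 2012, Chapter 2). Gast et al. (2018) use second-order expansions around a deterministic trajectory to estimate expectations in mean-field models. Bercher et al. (2020) compare stochastic gradient descent (SGD) with its ODE through a first-order backward equation.

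Closest to this paper is a remark of Feng et al. (2018), made also by Hu et al. (2019), who support it in their Appendix A. They note that for SGD the diffusion term can be dropped at weak order one: the deviation from the ODE has size $\sqrt\eta$, but its mean has size $\eta$. That observation is theirs, and it is the idea behind (4). Our contribution is to turn it into a single stability lemma that covers the algorithm and the SDE alike, and that proves the full theorem for unbounded coefficients and test functions.

**SDE Approximations.** Li et al. (2017) brought the method of Mil'shtein (1986) to SGD, and [MC] follows them. Li et al. (2019) give a self-contained version for globally Lipschitz coefficients. It combines a telescoping sum, derivative estimates for $z\mapsto\mathbb E[g(Z_t)\mid Z_s=z]$, Itô–Taylor expansions and mollification. At order one it already needs only two derivatives of $g$, both of polynomial growth.

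The semigroup proof of Hu et al. (2019), which follows Feng et al. (2018), is shorter. It assumes bounded derivatives and takes the regularity of the backward Kolmogorov equation as an input. The recent comparison of Walton (2026) obtains such regularity from the theory of stochastic flows. Each of these proofs must control how the diffusion depends on its starting point, and this is the step we remove. For the leading error terms of the ODE and SDE models of SGD, see Ankirchner and Perko (2024).

## 3 RESULTS & INSIGHTS: THE SDEs

This section states the results, and the appendix proves them. Fix a horizon $T>0$ and a starting point $z_0\in\mathbb R^{2d}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

**Assumption 3.1.** Each $f_i$ is of class $C^4$ and has a Lipschitz gradient.

**Definition 3.2 (Weak Approximation).** A *test function* is a $g\in C^2(\mathbb R^{2d})$ such that $g(z)/(1+|z|^p)$ is bounded for some $p\ge2$. We call $Z$ an *order 1 weak approximation* of $(z_k)$ if each test function $g$ admits a constant $C$ such that

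$$|\mathbb Eg(z_k)-\mathbb Eg(Z_{k\eta})|\le C\eta\qquad\text{for all }\eta\in(0,1)\text{ and }0\le k\le T/\eta .$$

These classes contain all the objectives and test functions allowed in the formal theorems of [MC].

For a symmetric matrix $S$, we let $\sqrt S$ denote the square root of its positive part $S_+$. This is the usual root whenever $S$ is positive semidefinite.

A *solution* of an SDE means any weak solution on $[0,T]$ with $Z_0=z_0$, so strong solutions are included. A solution exists whenever the coefficients are Borel, continuous in $z$, and of linear growth uniformly in $t$ (Skorokhod's theorem; see Hofmanová and Seidler, 2012). This holds in the three theorems below. The proofs use neither this existence result nor uniqueness.

### 3.1 SGDA SDE

The formal SGDA theorem of [MC] lets the stepsize depend on time and on the coordinate. We encode this by diagonal matrices $D_k$ for the algorithm and a Borel family of diagonal matrices $D(t)$ for the SDE. We call them a *scheduler* if, for some $K_0$ independent of $\eta$,

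$$|D_k|\le K_0,\qquad |D(t)|\le K_0,\qquad\int_0^T|D(t)-D_{\lfloor t/\eta\rfloor}|\,dt\le K_0\eta. \tag{5}$$

The link between $D_k$ and $D(t)$ is left implicit in [MC]. Condition (5) holds for any bounded sequence together with its piecewise constant interpolation. It also holds for $D_k=D(k\eta)$ when $D$ has bounded variation, in particular when its entries are Lipschitz or monotone.

Let $\xi_\gamma=F-F_\gamma$ and $\Sigma=\mathbb E[\xi_\gamma\xi_\gamma^\top]$.

**Theorem 3.3 (SGDA SDE).** *Under Assumption 3.1, for any scheduler, every solution of*

$$dZ_t=-D(t)F(Z_t)\,dt+\sqrt\eta\,D(t)\sqrt{\Sigma(Z_t)}\,dW_t$$

*is an order 1 weak approximation of $z_{k+1}=z_k-\eta D_kF_{\gamma^1_k}(z_k)$. The choice $D\equiv I$ gives (1).*

### 3.2 SEG SDE

Let $\bar F_{\boldsymbol\gamma}=\nabla F_{\gamma^1}F_{\gamma^2}$, $\bar F=\mathbb E\bar F_{\boldsymbol\gamma}$ and $\bar\Sigma=\mathbb E[\xi_{\gamma^1}(\bar F_{\boldsymbol\gamma}-\bar F)^\top]$. Define

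$$F^{\rm SEG}=F-\rho\bar F,\qquad\Sigma^{\rm SEG}=\Sigma+\rho(\bar\Sigma+\bar\Sigma^\top).$$

**Theorem 3.4 (SEG SDE).** *Let Assumption 3.1 hold and fix $\kappa>0$.*

1. *If $|\rho|\le\kappa\sqrt\eta$, every solution of*
$$dZ_t=-F^{\rm SEG}(Z_t)\,dt+\sqrt{\eta\Sigma^{\rm SEG}(Z_t)}\,dW_t$$
*is an order 1 weak approximation of (2).*
2. *If $|\rho|\le\kappa\eta$, so is every solution of $dZ_t=-F(Z_t)\,dt+\sqrt{\eta\Sigma(Z_t)}\,dW_t$.*

### 3.3 SHGD SDE

Let $F^{\rm SHGD}=\nabla\mathbb E\mathcal H_{\boldsymbol\gamma}$, and let $\Sigma^{\rm SHGD}$ be the covariance matrix of $\nabla\mathcal H_{\boldsymbol\gamma}$.

**Theorem 3.5 (SHGD SDE).** *Under Assumption 3.1, every solution of*

$$dZ_t=-F^{\rm SHGD}(Z_t)\,dt+\sqrt{\eta\Sigma^{\rm SHGD}(Z_t)}\,dW_t$$

*is an order 1 weak approximation of (3).*

**Corollary 3.6.** *Theorems 3.3–3.5 remain true with any noise term $\sqrt\eta\,\sigma_t(Z_t)\,dW_t$, provided that $\sigma$ is Borel and $|\sigma_t(z)|\le K(1+|z|)$ with $K$ independent of $\eta$.*

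This contains the additive-noise corollaries of [MC]. In that setting $\nabla F_\gamma=\nabla F$, so $\bar F=\nabla F\,F$ and $F^{\rm SHGD}=\frac12\nabla|F|^2$. Moreover $\Sigma$ is constant, so the coefficients $\sqrt\Sigma$, $(I-\rho\nabla F)\sqrt\Sigma$, $\nabla^2f\sqrt\Sigma$ and $\nabla^2f\sqrt{\Sigma/2}$ used there are bounded.

### 3.4 Comparisons

Three examples, all with $d=1$ and with objectives allowed in [MC], explain the form of our statements.

1. **The drift need not be globally Lipschitz.** Take $N=1$ and $f=x^2/2-\cos x$. The first component of $\bar F=F^{\rm SHGD}$ is $(1+\cos x)(x+\sin x)$, whose derivative is unbounded. A proof through a theorem for globally Lipschitz coefficients would therefore need an extra localization step. We differentiate the drift only on one fixed ball.

2. **The matrix $\Sigma^{\rm SEG}$ can be indefinite.** Take $f_{1,2}=xy\pm x$, batches of size one, and $\gamma^1=\gamma^2$. Then $\Sigma^{\rm SEG}=\left(\begin{smallmatrix}1&\rho\\ \rho&0\end{smallmatrix}\right)$, with determinant $-\rho^2$. This is why we take positive parts. By Corollary 3.6, any other convention with linear growth works too.

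3. **Test functions need some smoothness.** Take SGDA with $N=1$, $f=(x^2-y^2)/2$, $z_0=(1,0)$ and $\eta=1/k$. For $g=|x-e^{-1}|^{1/2}$, the error at time $1$ is $|(1-\eta)^{1/\eta}-e^{-1}|^{1/2}\sim\sqrt{\eta/(2e)}$. So polynomial growth alone is not enough, and the informal statements of [MC] must be read as in their formal versions.

## 4 CONCLUSIONS

The SDE approximations of SGDA, SEG and SHGD follow from one stability estimate for an ODE. Beyond routine growth and smoothness bounds, the only calculation specific to an optimizer is that of its mean update, to accuracy $\mathcal O(\eta)$ on bounded sets.

**Outlook.** Theorem B.2 uses no gradient or minimax structure. It applies to any other method that satisfies its three conditions.

**Limitations.** As in [MC], the horizon is finite and the objective is a finite sum. We use the latter to bound the iterates deterministically. Corollary 3.6 shows that an order 1 statement does not single out the diffusion coefficient, as was already known for SGD. Justifying a particular coefficient takes a finer estimate, which we do not attempt.

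## References

Ankirchner, S. and Perko, S. (2024). A comparison of continuous-time approximations to stochastic gradient descent. *Journal of Machine Learning Research*, 25(13):1–55.

Bercher, A., Gonon, L., Jentzen, A., and Salimova, D. (2020). Weak error analysis for stochastic gradient descent optimization algorithms. arXiv:2007.02723.

Feng, Y., Li, L., and Liu, J.-G. (2018). Semigroups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. *Communications in Mathematical Sciences*, 16. arXiv:1712.06509.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, third edition. Springer.

Gast, N., Latella, D., and Massink, M. (2018). A refined mean field approximation of synchronous discrete-time population models. arXiv:1807.08585.

Hofmanová, M. and Seidler, J. (2012). On weak solutions of stochastic differential equations. *Stochastic Analysis and Applications*, 30(1):100–121.

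Hu, W., Li, C. J., Li, L., and Liu, J.-G. (2019). On the diffusion approximation of nonconvex stochastic gradient descent. *Annals of Mathematical Sciences and Applications*, 4. arXiv:1705.07562.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 7(1):49–58.

Kushner, H. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Li, Q., Tai, C., and E, W. (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. In *ICML*, pages 2101–2110.

Li, Q., Tai, C., and E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *Journal of Machine Learning Research*, 20. arXiv:1811.01558.

Mao, X. (2007). *Stochastic Differential Equations and Applications*. Elsevier.

Mil'shtein, G. (1986). Weak approximation of solutions of systems of stochastic differential equations. *Theory of Probability & Its Applications*, 30(4):750–766.

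[MC] Monzio Compagnoni, E., Orvieto, A., Kersting, H., Proske, F. N., and Lucchi, A. (2024). SDEs for minimax optimization. In *AISTATS*. arXiv:2402.12508.

Walton, N. (2026). A rate transfer method: Convergence rates in stochastic gradient descent via stochastic calculus. arXiv:2610.18739.

# APPENDIX

Constants $C$ may change from line to line. They never depend on $\eta$, on the time or iteration index, or on the choice of solution.

## A STOCHASTIC CALCULUS

We use Itô's formula, and the fact that $\int_0^t\beta_s\,dW_s$ has mean zero when $\mathbb E\int_0^t|\beta_s|^2ds<\infty$. We also use Gronwall's inequality: if $\psi\ge0$ is bounded and measurable, and $\psi(t)\le A+C\int_0^t\psi(s)\,ds$ on $[0,T]$, then $\psi(t)\le Ae^{Ct}$.

The following moment bound is standard (Mao, 2007, Section 2.4). We include its proof.

**Lemma A.1.** *Let $dY_t=\alpha_t\,dt+\beta_t\,dW_t$, where $Y_0$ is deterministic and $|\alpha_t|,|\beta_t|\le K(1+|Y_t|)$. For $p\ge2$, we have $\sup_{t\le T}\mathbb E|Y_t|^p\le C$, where $C$ depends only on $K,p,T,Y_0$ and the dimension.*

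*Proof.* The function $V(y)=(1+|y|^2)^{p/2}$ satisfies $(1+|y|)|\nabla V|+(1+|y|)^2|\nabla^2V|\le CV$. Let $\tau$ be the first time that $|Y_t|\ge r$. Itô's formula gives

$$\mathbb EV(Y_{t\wedge\tau})\le V(Y_0)+C\int_0^t\mathbb EV(Y_{s\wedge\tau})\,ds,$$

with $C$ independent of $r$. Apply Gronwall's inequality, then let $r\to\infty$ using Fatou's lemma. ∎

## B THEORETICAL FRAMEWORK – WEAK APPROXIMATION

Consider an iteration and an SDE, both started at $z_0$:

$$z_{k+1}=z_k+\eta\,a_k(z_k),\qquad dZ_t=b_t(Z_t)\,dt+\sqrt\eta\,\sigma_t(Z_t)\,dW_t. \tag{6}$$

Here $a_k$ is a continuous vector field whose only randomness is the sample $\boldsymbol\gamma_k$, and we write $h_k(z)=\mathbb Ea_k(z)$. The coefficients $b$ and $\sigma$ are deterministic and Borel in $(t,z)$. All of these may depend on $\eta$.

**Assumption B.1.** There are constants $K$ and $K_r$ $(r>0)$, independent of $\eta$, with the following properties.

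- **(G) Growth.** $|a_k(z)|+|b_t(z)|+|\sigma_t(z)|\le K(1+|z|)$ for all $k,t,z$ and all samples.
- **(S) Smoothness.** Each $b_t$ is $C^2$, and $|\nabla b_t(z)|+|\nabla^2b_t(z)|\le K_r$ for $|z|\le r$.
- **(C) Consistency.** $\displaystyle\int_0^T\sup_{|z|\le r}|h_{\lfloor t/\eta\rfloor}(z)-b_t(z)|\,dt\le K_r\eta$.

**Theorem B.2.** *Under Assumption B.1, every solution of the SDE in (6) is an order 1 weak approximation of the iteration in (6).*

Fix a test function $g$ with growth exponent $p\ge2$, and recall that $m(Y)=|\mathbb EY|+\mathbb E|Y|^2+\mathbb E|Y|^p$. The drift is locally Lipschitz and of linear growth, uniformly in $t$. Hence

$$u_t=z_0+\int_0^tb_s(u_s)\,ds$$

has a unique solution on $[0,T]$. By (G) and Gronwall's inequality, $|u_t|\le R:=(1+|z_0|)e^{KT}$.

**Lemma B.3.** *Let $X$ be a process with piecewise continuous, right-continuous paths and $\sup_{t\le T}\mathbb E|X_t|^p<\infty$. Define its residual $Q$ by*

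$$X_t=z_0+\int_0^tb_s(X_s)\,ds+Q_t .$$

*Then, with $C$ independent of $X$,*

$$\sup_{t\le T}|\mathbb Eg(X_t)-g(u_t)|\le C\sup_{t\le T}m(Q_t).$$

*Proof of Lemma B.3.* Let $\phi$ stand for either $g$ or $b_s$. For $|v|\le R$ and every $e\in\mathbb R^{2d}$,

$$|b_s(v+e)-b_s(v)|\le C|e|,\tag{7}$$

$$|\phi(v+e)-\phi(v)-\nabla\phi(v)e|\le C(|e|^2+|e|^p).\tag{8}$$

For $|e|\le1$, both follow from Taylor's formula on the ball of radius $R+1$. For $|e|>1$, the growth of $b$ and $g$ bounds each term on the left of (7) by $C|e|$, and each term on the left of (8) by $C|e|^p$.

Put $e_s=X_s-u_s$. Since $\nabla\phi(u_s)$ is deterministic and bounded, taking expectations in (8) gives

$$|\mathbb E\phi(X_s)-\phi(u_s)|\le C\,m(e_s).\tag{9}$$

Subtracting the equations for $X$ and $u$, we have

$$e_t=Q_t+\int_0^t\big(b_s(X_s)-b_s(u_s)\big)\,ds .$$

Bound the mean by (9) with $\phi=b_s$. Bound the moments of order $q\in\{2,p\}$ by (7) and Hölder's inequality. This gives

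$$|\mathbb Ee_t|\le|\mathbb EQ_t|+C\int_0^tm(e_s)\,ds,\qquad\mathbb E|e_t|^q\le C\,\mathbb E|Q_t|^q+C\int_0^t\mathbb E|e_s|^q\,ds .$$

Adding the three bounds,

$$m(e_t)\le C\,m(Q_t)+C\int_0^tm(e_s)\,ds .$$

The function $t\mapsto m(e_t)$ is bounded by the hypothesis on $X$, so Gronwall's inequality yields $m(e_t)\le C\sup_{s\le T}m(Q_s)$. Now apply (9) with $\phi=g$. ∎

*Proof of Theorem B.2.* We show that both processes have bounded $p$-th moments and residuals with $m(Q_t)\le C\eta$.

**The SDE.** Take $X=Z$. Then $Q=\sqrt\eta\,M$, where $M_t=\int_0^t\sigma_s(Z_s)\,dW_s$. By (G) and $\eta<1$, the pair $Y=(Z,M)$ satisfies the hypothesis of Lemma A.1 with constant $2K$. Thus $\mathbb E|Z_t|^p+\mathbb E|M_t|^p\le C$. In particular $\mathbb E\int_0^T|\sigma_s(Z_s)|^2ds<\infty$, so $\mathbb EM_t=0$. Therefore

$$m(Q_t)=\eta\,\mathbb E|M_t|^2+\eta^{p/2}\,\mathbb E|M_t|^p\le C\eta .$$

**The algorithm.** By (G), $1+|z_{k+1}|\le(1+K\eta)(1+|z_k|)$, so $|z_k|\le R$ for all $k\le T/\eta$. Take $X_t=z_k$ with $k=\lfloor t/\eta\rfloor$. Its residual is

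$$Q_t=\eta\sum_{j<k}(a_j-h_j)(z_j)+\int_0^{k\eta}(h_{\lfloor s/\eta\rfloor}-b_s)(X_s)\,ds-\int_{k\eta}^tb_s(X_s)\,ds .$$

The two integrals have norm at most $C\eta$, by (C) and (G) respectively. Since $\boldsymbol\gamma_j$ is independent of the earlier samples, the first term is a sum of at most $T/\eta$ martingale differences, each of norm at most $C\eta$. This sum has mean zero and norm at most $C$. By orthogonality of the differences, its second moment is at most $C\eta$. Hence

$$|\mathbb EQ_t|\le C\eta,\qquad\mathbb E|Q_t|^2\le C\eta,\qquad|Q_t|\le C .$$

The last two bounds give $\mathbb E|Q_t|^p\le C\eta$, so $m(Q_t)\le C\eta$.

By Lemma B.3, both $\mathbb Eg(Z_{k\eta})$ and $\mathbb Eg(z_k)$ lie within $C\eta$ of $g(u_{k\eta})$. ∎

It remains to check Assumption B.1 for the three methods. There are finitely many batches and each $F_\gamma$ is $C^3$. By Assumption 3.1, there is an $L$ with

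$$|\nabla F_\gamma(z)|\le L,\qquad|F_\gamma(z)|\le L(1+|z|).$$

Consequently the fields

$$F_\gamma,\qquad\bar F_{\boldsymbol\gamma}=\nabla F_{\gamma^1}F_{\gamma^2},\qquad\nabla\mathcal H_{\boldsymbol\gamma}=\tfrac12\big(\nabla F_{\gamma^1}^\top F_{\gamma^2}+\nabla F_{\gamma^2}^\top F_{\gamma^1}\big)$$

and their expectations are $C^2$, grow at most linearly, and do not depend on $\eta$. Since $|\rho|\le\kappa$ and schedulers are bounded, every drift in Section 3 satisfies (G) and (S).

For the same reasons, $\Sigma$, $\Sigma^{\rm SEG}$ and $\Sigma^{\rm SHGD}$ have norm at most $C(1+|z|)^2$. As $|\sqrt S|^2=\operatorname{Tr}S_+\le\sqrt{2d}\,|S|$, every diffusion coefficient satisfies (G). Only the growth of $a_k$ and condition (C) are left.

### B.1 Formal Derivation – SGDA

*Proof of Theorem 3.3.* The field $a_k=-D_kF_{\gamma_k^1}$ grows at most linearly. We have $h_k-b_t=(D(t)-D_k)F$, so (C) follows from (5). Apply Theorem B.2. ∎

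### B.2 Formal Derivation – SEG

*Proof of Theorem 3.4.* Here $a_k(z)=-F_{\gamma^1_k}(z-\rho F_{\gamma^2_k}(z))$, so $|a_k(z)|\le L(1+\kappa L)(1+|z|)$. For $|z|\le r$, Taylor's formula on the ball of radius $r+\kappa L(1+r)$ gives

$$\big|F_{\gamma^1}\big(z-\rho F_{\gamma^2}(z)\big)-F_{\gamma^1}(z)+\rho\,\nabla F_{\gamma^1}(z)F_{\gamma^2}(z)\big|\le C_r\rho^2\le C_r\kappa^2\eta.\tag{10}$$

Taking expectations gives (C) with $b=-F^{\rm SEG}$. If moreover $|\rho|\le\kappa\eta$, then $|\rho\bar F(z)|\le C_r\eta$ for $|z|\le r$, so (C) also holds with $b=-F$. Theorem B.2 gives both parts. ∎

### B.3 Formal Derivation – SHGD

*Proof of Theorem 3.5.* The field $a_k=-\nabla\mathcal H_{\boldsymbol\gamma_k}$ grows at most linearly, and $h_k=-F^{\rm SHGD}=b$. Apply Theorem B.2. ∎

*Proof of Corollary 3.6.* The diffusion coefficient enters Assumption B.1 only through (G). ∎

Finally, a footnote of [MC] mentions time- and coordinate-dependent steps for the other two methods. The same argument covers them.

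**Corollary B.4.** *Let Assumption 3.1 hold, let $D$ and $P$ be schedulers, and let $|\rho|\le\kappa\sqrt\eta$. In (2) and (3), replace $\eta$ by $\eta D_k$ and $\rho$ by $\rho P_k$. Take, respectively,*

$$b_t=-D(t)\big(F-\rho\,\mathbb E[\nabla F_{\gamma^1}P(t)F_{\gamma^2}]\big)\qquad\text{and}\qquad b_t=-D(t)F^{\rm SHGD},$$

*with any $\sigma$ as in Corollary 3.6. Then every solution of the SDE in (6) is an order 1 weak approximation of the corresponding iteration.*

*Proof.* Conditions (G) and (S) hold as before, because schedulers are bounded. Let $\tilde b_k$ be the stated drift with $D_k,P_k$ in place of $D(t),P(t)$. For SHGD, $h_k=\tilde b_k$. For SEG, the expansion (10) with $P_kF_{\gamma^2}$ in place of $F_{\gamma^2}$ gives $|h_k-\tilde b_k|\le C_r\eta$ on $\{|z|\le r\}$. In both cases, on this ball,

$$|\tilde b_k-b_t|\le C_r\big(|D_k-D(t)|+|P_k-P(t)|\big).$$

Set $k=\lfloor t/\eta\rfloor$ and integrate over $t$. Then (5) gives (C), and Theorem B.2 applies. ∎
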